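\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pf}{\noindent{\sl Proof.} }
\newcommand{\fp}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Online Priority Matchings in Bipartite Graphs \\ with Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unit-length jobs arrive at $n$ servers, and a bipartite graph specifies which
servers can process each type of job. When all arrivals are known in advance, a
{\sl maximum priority matching} gives a schedule with the least possible delay.
This paper gives an online algorithm for independent Poisson arrivals with known,
fixed rates. For every graph and every load below 1, its long-run mean delay is
within a factor $O(\log^2 n)$ of that of the matching. The algorithm assigns each
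job on arrival, needs no speedup and can be constructed in polynomial time.
There are instances on which every online algorithm loses a factor
$\Omega(\log n)$, and instances on which joining the shortest queue loses a factor
$\Omega(n^{1/3})$.
\end{abstract}

Turner studied maximum priority matchings in~\cite{turner-a}, motivated by a
problem in scheduling. The vertices of a graph are divided into classes
$1,2,\ldots$ and one seeks a matching that covers as many vertices of class 1 as
possible, then as many of class 2, and so on (see also~\cite{sm84}). His algorithm
for bipartite graphs~\cite{turner-b} takes up the classes one at a time and
revises its earlier choices along alternating paths. When the classes are time
slots, such revisions are not available, since the choices for one slot must be
made before later jobs are seen. This paper asks how much is lost as a result.

Let $G$ be a bipartite graph that joins each of a finite set of {\sl job types} to
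one or more of $n$ {\sl servers}. The system is initially empty. At the start of
each slot $t=1,2,\ldots$ a Poisson number of jobs of type $e$ arrives, with mean
$\lambda_e>0$, independently for all types and slots. During a slot, each server
can complete one job whose type is adjacent to it. The {\sl backlog} of a slot is
the number of jobs present after its arrivals, and its {\sl leftover} is the number
still present at its end. The {\sl long-run mean backlog} is the upper limit of the
time averages of the expected backlog. Dividing it by $\Lambda=\sum_e\lambda_e$
gives the long-run mean delay, so we speak only of backlog from here on. For a set
$S$ of servers, let $\lambda(S)$ be the total rate of the types whose neighbors all
lie in $S$. The {\sl load} is $\rho=\max_{S\neq\emptyset}\lambda(S)/|S|$. We assume
that $\rho<1$, which is necessary for a finite mean backlog, and write
$\epsilon=1-\rho$.

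Given the arrivals in slots $1,\ldots,T$, form a graph with a vertex of priority
$t$ for each server and slot $t\leq T$, and a vertex of priority $T+1$ for each job.
Join each job to the server slots in which it could be completed. Since augmenting
a matching never uncovers a vertex, a maximum priority matching covers the largest
possible number of vertices with priority $\leq t$, for all $t$ at once. So its
leftover $W^*(t)$ in slot $t$ is the least that any schedule can achieve, and does
not depend on $T$. By ignoring the jobs of the first slot, we see that
$\E W^*(t+1)\geq\E W^*(t)$. Define
$$
\OPT=\Lambda+\lim_{t\to\infty}\E W^*(t).
$$
No schedule has a long-run mean backlog below $\OPT$, even with complete knowledge
of the future.

For arbitrary arrival sequences, Garg and Kumar showed that no online algorithm
has a bounded competitive ratio~\cite{gk07}, although a bounded ratio is possible
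with faster servers~\cite{cgkm09}. For random arrivals, there are policies for
related queueing models that are asymptotically optimal when the graph is fixed,
the load tends to 1 and the servers act as a single
bottleneck~\cite{bw05,hl99,st04}. With several bottlenecks, the limiting delay of
the max-weight policy is analyzed in~\cite{vm21}. There are also strong bounds for
special graphs, such as expanders~\cite{tx17}. The closest result that we know of
is due to Bansal and Feldheim~\cite{bf22}. They place balls at the endpoints of
random edges of a regular graph, with no departures, and keep the imbalance within
a polylogarithmic factor of the best possible. We know of no earlier
polylogarithmic guarantee on delay that holds for all graphs and all loads.

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, for every graph with $n\geq2$ servers
and all Poisson rates with $\rho<1$, some randomized online algorithm has expected
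backlog at most $C(\log n)^2\,\OPT$ in every slot. The algorithm depends on the
graph and the rates, and assigns each job to a server on arrival. For rational
rates, it can be constructed in time polynomial in the length of the input.
\end{theorem}

\begin{theorem}\label{lower}
For every even $n\geq4$, there is an instance with $\rho<1$ on which every online
algorithm has long-run mean backlog $\Omega(\log n)\,\OPT$, even if it knows the
rates and may postpone its assignments.
\end{theorem}

\begin{theorem}\label{jsq}
Suppose the jobs of each slot are taken in random order and each is sent to an
adjacent server with the shortest queue. For every $n\geq2$, there is an instance
with $\rho<1$ on which the long-run mean backlog is $\Omega(n^{1/3})\,\OPT$.
\end{theorem}

The proof of Theorem~\ref{upper} starts from the average effect of one extra job
on a maximum priority matching. Some of the resulting reassignments come after
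that job arrives. Others come before it, and these cannot be copied online. However,
a reassignment made $d$ time units {\sl before} the arrival can instead be made $d$
time units {\sl after} it, with only a constant factor loss in the relevant norms.
Our algorithm adds up these reflected responses, on a slower time scale. As
in~\cite{bf22}, it carries them out by biasing choices between two servers, with
biases that form a flow. Our bound on the size of the responses is a Poisson form
of the level-1 inequality from the analysis of Boolean functions~\cite{od14}.
Theorem~\ref{lower} adapts the logarithmic value of lookahead found by Spencer,
Sudan and Xu~\cite{ssx14} for the partly pooled servers of~\cite{tx12}. We do not
close the gap between $\log n$ and $\log^2n$, and we make no attempt to keep the
constant $C$ small.

\bigskip

We begin with some standard facts. We write $\|v\|$ for the Euclidean norm of a
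vector and $\|X\|_p=(\E|X|^p)^{1/p}$ for a random variable. Let $M$ be the supremum
of a random walk that starts at 0 and has independent steps distributed as $X$,
where $\E X<0$. Kingman's bound~\cite{ki62} states that
$\E M\leq\mathrm{Var}(X)/(2|\E X|)$. Also, if $\theta>0$ and $\E e^{\theta X}\leq1$,
then $\Pr[M\geq z]\leq e^{-\theta z}$, by the maximal inequality for non-negative
supermartingales.

Consider $j$ servers that share one queue, with Poisson arrivals of mean $\mu j$
per slot, where $\mu<1$. The leftover is the largest excess of arrivals over
capacity in a (possibly empty) interval that ends with the current slot. So it
increases stochastically to the supremum $U$ of a random walk, and
\begin{equation}\label{pool}
\Pr[U\geq z]\leq e^{-(1-\mu)z},\qquad
\E U\geq\frac{\mu}{2(1-\mu)}-\frac{\mu j}{2},
\end{equation}
with equality in the second bound when $j=1$. The first bound follows from
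$e^{1-\mu}\leq1/\mu$. For the second, let $A$ be the arrivals, $I$ the number of
idle servers and $U'$ the new leftover in one step of the stationary queue. Then
$U'-I=U+A-j$ and $U'I=0$. Square the first equation, take expectations and use
$\E I^2\leq j\,\E I=(1-\mu)j^2$.

\begin{lemma}\label{tail}
Suppose that, given the history before it, each $X_i$ is a Poisson variable minus
its mean, and that this mean is at most a constant $\nu_i$. Let $w_i$ and
$\gamma,\sigma>0$ be constants with $\sum_i\nu_iw_i^2\leq\sigma^2$ and
$\gamma|w_i|\leq\sigma$. For $z\geq0$, the probability that some partial sum of
$\sum_iw_iX_i$ has absolute value at least $(1+z)\gamma\sigma$ is at most
$2e^{-z\gamma^2}$.
\end{lemma}

\pf Let $\theta=\pm\gamma/\sigma$. Since $e^x-1-x\leq x^2$ for $|x|\leq1$, the
partial products of $\prod_i\exp(\theta w_iX_i-\theta^2\nu_iw_i^2)$ form a
supermartingale. On the event in question, one of these two supermartingales
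reaches $e^{z\gamma^2}$. \fp

A {\sl routing} gives each edge of $G$ a value $x_{es}\geq0$, with
$\sum_sx_{es}=\lambda_e$ for every type $e$. By the max-flow min-cut theorem, there
is a routing $x^0$ with $\sum_ex^0_{es}\leq\rho$ for every server $s$. If each job
of type $e$ is sent to $s$ with probability $x^0_{es}/\lambda_e$, every server
becomes a queue of the kind just described. Also, if $S$ attains the maximum in the
definition of $\rho$, the jobs confined to $S$ can do no better than to share one
queue with $|S|$ servers, and $\Lambda\geq\rho|S|$. So (\ref{pool}) implies
\begin{equation}\label{crude}
\E W^*(t)\leq n/\epsilon,\qquad \|W^*(t)\|_2\leq\sqrt2\,n/\epsilon,\qquad
\OPT\geq\rho/(2\epsilon).
\end{equation}

In proving Theorem~\ref{upper} we may assume that $\Lambda\geq n/2$. To see this,
use a minimum cut to find a set $S$, possibly empty, that maximizes
$\lambda(S)-|S|/2$. For every $S'$ disjoint from $S$ we have
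$\lambda(S\cup S')-\lambda(S)\leq|S'|/2$. Hence the types that are not confined to
$S$ can be routed to the other servers with load at most $1/2$, and by the case
$j=1$ of (\ref{pool}), their expected backlog is at most $3\Lambda/2$. The types
confined to $S$ form an instance on $S$ with total rate at least $|S|/2$, and its
value of $\OPT$ is no larger than the original one. If $|S|\leq1$, this instance is
trivial. Otherwise, we work with it in place of the original.

Now $\rho\geq1/2$, so $n\leq2\,\OPT$ and $1/\epsilon\leq4\,\OPT$. Define the integers
$$
\gamma=\lceil8\sqrt{\ln n}\,\rceil,\quad
\beta=\gamma+\lfloor1/(n\epsilon)\rfloor,\quad
\alpha=150\gamma^2\beta,\quad h=2n^3,\quad H=400n^3.
$$
Note that $\gamma\geq7$, $e^{-\gamma^2}\leq n^{-64}$, $H\leq n^{12}$ and
\begin{equation}\label{params}
1/\epsilon\leq n\beta\leq3\gamma\,\OPT,\qquad \OPT\leq2n^2\beta.
\end{equation}

\bigskip

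The algorithm is controlled by a {\sl plan}, which has two parts. The first part
says how to select a pair of servers for each job. It consists of numbers
$y_{ers}=y_{esr}\geq0$, for each type $e$ and servers $r,s$ adjacent to $e$
(possibly equal), with $\sum_{r,s}y_{ers}=\lambda_e$. We number the servers
$1,\ldots,n$ and add a vertex 0 that represents spare capacity. The letters $r,s$
always denote servers, while $a,b$ range over $0,\ldots,n$. The second part consists
of vectors $F_{ab}=-F_{ba}$, with entries $F_{ab}(d,r)$ for $0\leq d\leq h$ and
$1\leq r\leq n$. Such an entry is the amount of work to be shifted from $a$ to $b$,
at lag $d$, in response to one extra job at $r$. Define
\begin{eqnarray*}
c_{rs}&=&\sum_ey_{ers},\qquad c_{0s}\;=\;c_{s0}\;=\;1-\sum_rc_{rs},\\
R_s(d,r)&=&[r=s]+\sum_{i=0}^d\sum_aF_{as}(i,r),
\end{eqnarray*}
where a condition in brackets stands for 1 if it holds and 0 otherwise. Thus,
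$R_s(d,r)$ is the part of the extra job that is held at $s$ at lag $d$. A plan must
satisfy
\begin{equation}\label{plan}
c_{0s}\geq\epsilon/4,\qquad R_s(h,r)=0,\qquad \|F_{ab}\|\leq26\gamma\beta\,c_{ab}
\end{equation}
for all $r,s$ and $a\neq b$. Its {\sl cost} is $\beta\sum_s(1+\|R_s\|)$.

Time is divided into {\sl frames} of $\alpha^2$ slots and {\sl epochs} of $H$ frames.
Every server works whenever its queue is non-empty. At the start of an epoch, the
algorithm discards its records, sets $\eta_r(k)=0$ for all $k\leq0$ and performs the
following step for frames $k=1,\ldots,H$.
\begin{quote}
Compute $\phi_{ab}(k)=\sum_{d,r}F_{ab}(d,r)\,\eta_r(k-1-d)$. Call the frame
{\sl regular} if $|\phi_{ab}(k)|\leq c_{ab}\alpha^2/2$ for all $a\neq b$.
For each job of type $e$ that arrives during the frame, select an ordered pair
$(r,s)$ with probability $y_{ers}/\lambda_e$. If the frame is regular and
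$\phi_{rs}(k)>0$, send the job to $s$ with probability
$\phi_{rs}(k)/(c_{rs}\alpha^2)$. In all other cases, send it to $r$.
At the end of the frame, let $\eta_s(k)$ be the number of jobs sent to $s$ in the
frame, minus $\mu_s(k)\alpha^2$.
\end{quote}
Here, $\mu_s(k)=1-c_{0s}+\alpha^{-2}\sum_r\phi_{rs}(k)$ in a regular frame and
$\mu_s(k)=1-c_{0s}$ in any other. Observe that, given the earlier frames, the
numbers of jobs sent to the various servers in the various slots of frame $k$ are
independent Poisson variables, with mean $\mu_s(k)\leq3/2$ at server $s$. Also, the
assignments in different epochs are independent and identically distributed.

\begin{lemma}\label{run}
If the plan has cost at most $22\gamma\,\OPT$, then the expected backlog in every
slot is $O(\gamma^4)\,\OPT$.
\end{lemma}

\pf Consider one epoch. If $F_{ab}\neq0$, apply Lemma~\ref{tail} to $\phi_{ab}(k)$
with $z=1$ and $\sigma=\sqrt2\,\alpha\|F_{ab}\|$. By (\ref{plan}),
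$2\gamma\sigma\leq75\gamma^2\beta\alpha c_{ab}=c_{ab}\alpha^2/2$. So the probability
that some frame is not regular is at most $2n^2Hn^{-64}\leq H^{-4}$.

Fix a server $s$, let $\delta(k)=\sum_a\phi_{as}(k)$ and let
$Z(k)=\sum_{i=1}^k(\eta_s(i)+\delta(i))$. Collecting the coefficients of each
$\eta_r(i)$ and using $R_s(h,r)=0$, we obtain
$$
Z(k)=\eta_s(k)+\sum_{d,r}R_s(d,r)\,\eta_r(k-1-d).
$$
Define the {\sl noise} in a slot of frame $k$ to be the number of jobs sent to $s$
in that slot, minus $\mu_s(k)$. Let $\Gamma$ be the largest absolute value of any
$Z(k)$, or of the total noise in an initial part of any frame. Lemma~\ref{tail}
applies to each $Z(k)$ and to the noise in each frame, with
$\sigma_s=2\alpha(1+\|R_s\|)$. Since $4H\leq e^{\gamma^2}$, it gives
$\Pr[\Gamma\geq(2+z)\gamma\sigma_s]\leq e^{-z\gamma^2}$ for all $z\geq0$.
Consequently, $\|\Gamma\|_4\leq3\gamma\sigma_s$.

Define the {\sl excess} of an interval to be the number of jobs sent to $s$ during
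it, minus $1-\epsilon/8$ times its length. Let $J\geq0$ be the largest excess of
an interval within the epoch. In a regular frame,
$c_{0s}+\alpha^{-2}\phi_{0s}(k)\geq c_{0s}/2\geq\epsilon/8$, and so
\begin{equation}\label{drift}
\mu_s(k)-(1-\epsilon/8)\leq\alpha^{-2}\delta(k).
\end{equation}
Extend $Z$ to slot boundaries inside frames as follows. After a fraction $\theta$ of
frame $k$, in which the total noise has been $X$, its value is
$$
Z(k-1)+X+\theta\delta(k)=(1-\theta)Z(k-1)+\theta Z(k)+X-\theta\eta_s(k).
$$
This has absolute value at most $3\Gamma$. By (\ref{drift}), the excess of an
interval that meets only regular frames is at most the increase in the extended
$Z$, hence at most $6\Gamma$. The excess of an interval inside one irregular frame
is at most its total noise, hence at most $2\Gamma$. So $J\leq6\Gamma$ when all
frames are regular, and $J\leq6H\Gamma$ always. By H\"older's inequality,
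$$
\|J\|_2\leq6\|\Gamma\|_2+6H\|\Gamma\|_4\,(H^{-4})^{1/4}\leq B_s,
\qquad\hbox{where } B_s=36\gamma\sigma_s.
$$

The bound on the cost and (\ref{params}) imply that $1+\|R_s\|\leq44\gamma n^2$.
Hence
$$
\epsilon H\alpha^2/8\geq7500\gamma^2n^2\alpha\geq2B_s.
$$
Now take any slot, and let $J_1,J_2,\ldots$ be the values of $J$ for its epoch and
the preceding ones. An interval that ends with this slot and meets $p$ epochs has
length at least $(p-2)H\alpha^2$. So the leftover at $s$ is at most
$$
4B_s+\max_{p\geq0}\;\sum_{i=1}^p(J_i-2B_s).
$$
The terms of the sum are independent and identically distributed, with mean at most
$-B_s$ and variance at most $B_s^2$. By Kingman's bound, the expected leftover at
$s$ is at most $5B_s$. The expected backlog is therefore at most
$\Lambda+360\gamma\alpha\sum_s(1+\|R_s\|)$, and the second term is $O(\gamma^3)$
times the cost of the plan. \fp

Next, we extract a good plan from the maximum priority matching.

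\begin{lemma}\label{exist}
There is a plan of cost at most $11\gamma\,\OPT$ in which
$\|F_{ab}\|\leq13\gamma\beta\,c_{ab}$ for all $a\neq b$.
\end{lemma}

\pf Let $K=2h+1$, and divide the first $T=K\beta^2$ slots into $K$ {\sl rounds} of
$\beta^2$ slots. Choose a maximum priority matching for these slots by some fixed
rule. Assign each matched job to the server that completes it. Assign each
unmatched job to its first adjacent server, and discard it at the end of round $K$.
By (\ref{crude}) and (\ref{params}), the expected number of discarded jobs is at
most $n/\epsilon\leq\epsilon T/4$.

Among the jobs assigned to $s$, let $D_s(k)$ be the number completed or discarded
in round $k$, and let $Q_s(k)$ be the number present after that round. Since
$Q_s(0)=Q_s(K)=0$, we can regard the index $k$ as an integer modulo $K$. For any
random variables $V(1),\ldots,V(K)$, write $\langle V\rangle=K^{-1}\sum_k\E|V(k)|$.
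Note that $\sum_s\langle Q_s\rangle\leq\OPT$.

Let $x^1_{es}T$ be the expected number of jobs of type $e$ assigned to $s$, and let
$\rho_s=\sum_ex^1_{es}$. Then $x^1$ is a routing and $\rho_s\leq1+\epsilon/4$. For
the first part of the plan, we take
$$
x=(x^0+x^1)/2,\qquad y_{ers}=x_{er}x_{es}/\lambda_e.
$$
This gives $c_{0s}=1-\sum_ex_{es}\geq(1-\rho_s+\epsilon)/2\geq\epsilon/4$, as
required. Since $\sum_k\E D_s(k)=\rho_sT$, and $D_s(k)$ can exceed $\beta^2$ only
through discarded jobs,
\begin{equation}\label{idle}
\langle\beta^2-D_s\rangle\leq\beta^2(1-\rho_s+\epsilon/2)\leq2\beta^2c_{0s}.
\end{equation}

We now describe the matching as a flow that corrects independent random errors.
Give each job of type $e$ the {\sl label} $r$ with probability $x_{er}/\lambda_e$,
independently of everything else. Let $P_{rs}(k)$ be the number of jobs that arrive
in round $k$, have label $r$ and are assigned to $s$. Because $x^1\leq2x$,
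$$
\langle P_{rs}\rangle=\beta^2\sum_ex_{er}x^1_{es}/\lambda_e\leq2\beta^2c_{rs}.
$$
Let the $N_s(k)$ be further independent Poisson variables, with means
$\beta^2c_{0s}$, and define
\begin{eqnarray*}
\xi_s(k)&=&\sum_rP_{sr}(k)+N_s(k)-\beta^2,\\
f_{rs}(k)&=&P_{rs}(k)-P_{sr}(k),\\
f_{0s}(k)&=&-f_{s0}(k)\;=\;\beta^2-D_s(k)-N_s(k).
\end{eqnarray*}
The sum in the first line simply counts the jobs of round $k$ with label $s$. So
the $\xi_s(k)$ are independent, and each is a Poisson variable of mean $\beta^2$,
minus its mean. Moreover,
\begin{equation}\label{balance}
Q_s(k)-Q_s(k-1)=\xi_s(k)+\sum_af_{as}(k).
\end{equation}
We have $\langle f_{rs}\rangle\leq4\beta^2c_{rs}$ and, by (\ref{idle}),
$\langle f_{0s}\rangle\leq3\beta^2c_{0s}$.

Regard $f(k)$ as a flow on the vertices $0,\ldots,n$. We make two changes to it,
both of which preserve (\ref{balance}). First, for each pair of servers with
$c_{rs}<\epsilon/(16n)$, move the flow between them to the path through vertex 0.
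This adds at most $\beta^2\epsilon/4\leq\beta^2c_{0s}$ to $\langle f_{0s}\rangle$.
Second, cancel flow around directed cycles until none remain, which does not
increase any $|f_{ab}(k)|$. Now $\langle f_{ab}\rangle\leq4\beta^2c_{ab}$ for all
$a\neq b$, and $f_{ab}$ is identically zero unless $c_{ab}\geq\epsilon/(16n)$.
Since the flow decomposes into paths from sources to sinks,
$|f_{ab}(k)|\leq\sum_s|Q_s(k)-Q_s(k-1)-\xi_s(k)|$. So by (\ref{crude}) and
(\ref{params}),
$$
\|f_{ab}(k)\|_2\leq2\sqrt2\,n/\epsilon+n\beta\leq4n^2\beta,
$$
and $\|Q_s(k)\|_2\leq4n^2\beta$ as well.

Define the {\sl response} of a sequence $V$ to be the vector with entries
$$
\widehat V(d,r)=\frac1{K\beta^2}\sum_k\E[V(k)\,\xi_r(k-d)],
$$
where $d$ is also taken modulo $K$. We claim that if $\|V(k)\|_2\leq4n^2\beta$ for
all $k$, then
\begin{equation}\label{level}
\beta\|\widehat V\|\leq2\gamma\langle V\rangle+\beta/(16n^2).
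\end{equation}
Let $w$ be a unit vector whose inner product with $\widehat V$ is $\|\widehat V\|$,
and let $\zeta(k)=\beta^{-1}\sum_{d,r}w(d,r)\,\xi_r(k-d)$. Then
$\beta\|\widehat V\|$ is the average of $\E[V(k)\zeta(k)]$ over $k$. The terms of
$\zeta(k)$ are independent, so $\E\zeta(k)^4=3+\beta^{-2}\sum w(d,r)^4\leq4$.
Since $\beta\geq\gamma$, Lemma~\ref{tail} applies with $\sigma=1$ and gives
$\Pr[|\zeta(k)|\geq2\gamma]\leq2n^{-64}$. Using H\"older's inequality on this event,
$$
\E[V(k)\zeta(k)]\leq2\gamma\,\E|V(k)|+4n^2\beta\,(8n^{-64})^{1/4},
$$
and (\ref{level}) follows. If $f_{ab}$ is not identically zero, then
$\beta c_{ab}\geq1/(16n^2)$. So (\ref{level}) yields
\begin{equation}\label{norms}
\|\widehat f_{ab}\|\leq9\gamma\beta c_{ab},\qquad
\beta\|\widehat Q_s\|\leq2\gamma\langle Q_s\rangle+\beta.
\end{equation}
Taking responses on both sides of (\ref{balance}) gives
\begin{equation}\label{resp}
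\widehat Q_s(d,r)-\widehat Q_s(d-1,r)=[d=0]\,[r=s]+\sum_a\widehat f_{as}(d,r).
\end{equation}

The lags $-h,\ldots,-1$ are the ones that an online algorithm cannot use. We
reflect them onto the positive lags, by setting
$$
F_{ab}(0,r)=\widehat f_{ab}(0,r),\qquad
F_{ab}(d,r)=\widehat f_{ab}(d,r)+\widehat f_{ab}(-d,r)\quad(1\leq d\leq h).
$$
Then $\|F_{ab}\|\leq\sqrt2\,\|\widehat f_{ab}\|\leq13\gamma\beta c_{ab}$. Summing
(\ref{resp}) over the lags $-d,\ldots,d$ shows that
$$
R_s(d,r)=\widehat Q_s(d,r)-\widehat Q_s(-d-1,r).
$$
Since $h$ and $-h-1$ are equal modulo $K$, we have $R_s(h,r)=0$. For $0\leq d<h$,
the lags $d$ and $-d-1$ are all distinct, so $\|R_s\|\leq\sqrt2\,\|\widehat Q_s\|$.
By (\ref{norms}) and (\ref{params}), the cost is at most
$n\beta+\sqrt2\,(2\gamma\,\OPT+n\beta)\leq11\gamma\,\OPT$. \fp

It remains to compute a plan. The numbers $c_{ab}$ and the vectors $R_s$ are affine
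functions of $y$ and $F$, so only the norms keep the problem from being a linear
program. The vectors have $(h+1)n$ entries. In polynomial time, one can list a
family of $\pm1$ vectors of this length whose coordinates are uniform and 4-wise
independent~\cite{abi86}. The mean absolute inner product of a vector $v$ with the
members of such a family lies between $\|v\|/\sqrt3$ and $\|v\|$~\cite{be97}. Twice
this mean is a polyhedral norm that lies between $\|v\|$ and $2\|v\|$. Use it in
place of the Euclidean norm, both in (\ref{plan}) and in the cost. Minimizing the
cost is now a linear program of polynomial size, and each feasible solution is a
plan. The plan of Lemma~\ref{exist} is feasible, so an optimal solution has cost at
most $22\gamma\,\OPT$. Since $\gamma^4=O(\log^2n)$, Lemma~\ref{run} completes the
proof of Theorem~\ref{upper}.

\bigskip

We turn to the lower bounds. In both, we use the deficiency form of Hall's theorem.
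It says that $W^*(t)$ is the largest amount by which a set of jobs that arrive by
slot $t$ outnumbers the server slots, up to $t$, that are adjacent to it. For fixed
$t$, let $A_i(j)$ be the number of jobs of type $i$ that arrive in the last $j$ of
the slots $1,\ldots,t$.

\medskip\noindent{\sl Proof of Theorem~\ref{lower}.}
Let $n=2k$. There are $k$ types, each with rate $2-1/k$. Each type has one private
server, and the other $k$ servers are adjacent to all types. The load is $1-1/n$.

Given a set of jobs, let $t_i$ be the least number such that its jobs of type $i$
all arrive in the last $t_i$ slots. The set has at most $\sum_iA_i(t_i)$ members and
is adjacent to $\sum_it_i+k\max_it_i$ server slots. Define $V_i(j)$ by
$\max_{0\leq u\leq j}(A_i(u)-u)=A_i(j)-j+V_i(j)$. Then
$$
W^*(t)\leq\max_j\Big(\sum_iA_i(j)-(2k-1/2)j\Big)+\max_j\Big(\sum_iV_i(j)-j/2\Big).
$$
By Kingman's bound, the first maximum has mean at most $2k$. Each $V_i(j)$ is
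stochastically at most the supremum of a random walk whose steps $X$ are 1 minus a
Poisson variable of mean $2-1/k\geq3/2$. Since $\E e^{X/2}\leq1$, this supremum has
mean at most 2 and variance at most 8. Let $M$ be a sum of $k$ independent copies
of it. The second maximum has mean at most
$$
\E M+\sum_{j\geq1}\E\max(0,\,M-\E M-j/2)\leq\E M+\mathrm{Var}(M)\leq10k.
$$
Hence $\OPT\leq14k$.

Now consider any online algorithm with finite long-run mean backlog. Let $W_i(t)$
be its leftover of type $i$ and $W(t)$ its total leftover. Let
$L=\lfloor(\ln k)/4\rfloor$, which we may assume is positive. Whatever has happened
through slot $t$, the probability that no job of type $i$ arrives in the next $L$
slots is at least $e^{-2L}$. If this occurs and $W_i(t)<L$, then the private server
of type $i$ is idle in one of those slots. The expected number of idle server slots
through slot $T$ is $T+\E W(T)$, which is at most $2T$ for infinitely many $T$. For
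these $T$,
$$
\sum_{t=0}^{T-L}\sum_i\Pr[W_i(t)<L]\leq2TLe^{2L}\leq kT/2.
$$
So the long-run mean backlog is at least $kL/2\geq(L/28)\,\OPT$. \fp

\noindent{\sl Proof of Theorem~\ref{jsq}.}
For $1\leq i\leq n$, let type $i$ be adjacent to servers $1,\ldots,i$ and have rate
$\rho=1-\epsilon$, where $\epsilon=n^{-2}$. The load is $\rho$. We may assume that
each server works in order of arrival, since this does not affect the backlog.

The queue lengths at the ends of slots form an irreducible aperiodic Markov chain.
We may assume that it has a stationary distribution with finite mean leftover $w$,
since otherwise the mean backlog is infinite. A job that joins queue $i$ could have
joined any queue $s<i$, so queue $i$ never exceeds queue $s$ by more than 1. Thus, a
job of type $i$ finds at least as many jobs ahead of it as there are in queue $i$,
less 1 if it goes to another server. It goes to another server at a rate of at most
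$(i-1)\epsilon$, since that is the spare capacity of servers $1,\ldots,i-1$. The
type of a job is uniform and independent of the queues that it finds, and these have
mean total length $w+\rho n/2$. A job with $j$ jobs ahead of it is left over in
exactly $j$ slots. So by Little's law,
$$
w\geq\rho(w+\rho n/2)-n^2\epsilon/2,
$$
and $w\geq(\rho^2n^3-n^2)/2=\Omega(n^3)$.

On the other hand, given a set of jobs, let $t_i$ be the number of slots of server
$i$ adjacent to it. Then $t_1\geq\cdots\geq t_n$, so $W^*(t)$ is at most the maximum
of $\sum_i(A_i(t_i)-t_i)$ over non-increasing sequences. Extend the $A_i$ to
independent infinite random walks. Let $\Delta=\lceil n^{10/3}\rceil$ and
$\theta=\epsilon/4$, and let $M_i(p)$ be the maximum of $A_i(j)-j$ over
$p\Delta\leq j<(p+1)\Delta$. Doob's inequality gives $\|M_i(0)\|_2\leq2\sqrt\Delta$,
and (\ref{pool}) gives $\E e^{2\theta M_i(0)}\leq2$. Using $e^x\leq1+xe^x$ and the
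Cauchy-Schwarz inequality, we get $\E e^{\theta M_i(0)}\leq1+\epsilon\sqrt\Delta$.
Since the walk has independent steps,
$$
\E e^{\theta M_i(p)}\leq(1+\epsilon\sqrt\Delta)\,e^{-\psi\Delta p},\qquad
\hbox{where }\psi=\theta-\rho(e^\theta-1)\geq3\epsilon^2/16.
$$
Summing over all integer sequences $p_1\geq\cdots\geq p_n\geq0$, and using the
generating function for partitions,
$$
\E e^{\theta W^*(t)}\leq(1+\epsilon\sqrt\Delta)^n\prod_{j\geq1}
\frac1{1-e^{-j\psi\Delta}}
\leq\exp\Big(n\epsilon\sqrt\Delta+\frac{\pi^2}{6\psi\Delta}\Big).
$$
The exponent is $O(n^{2/3})$, so $\OPT=O(n^{8/3})$ by Jensen's inequality. \fp

\end{document}
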